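# Root-T Estimation of Autoregressive Models under Multiplicative Measurement Error of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corrections for measurement error in autoregressive (AR) models usually take the error variance or the exact order as known. Zhang and Yi (2020) proved consistency and asymptotic normality of a corrected estimator when the error parameters and an AR order are supplied. We show that under their multiplicative error model none of this information is needed. If the series has a nonzero mean, one estimator based on moments of order at most three recovers the AR coefficients at the rate $T^{-1/2}$. It uses neither the error parameters, the two noise distributions, nor the order, which may be infinite. The rate is uniform over classes that contain overfitted models and white noise, although at white noise the error variance is not identified. The estimator is asymptotically normal away from white noise. For positive errors, a second estimator covers series with mean zero. If the mean may vanish and the errors may also be negative, no estimator has a uniform rate faster than $T^{-1/4}$.

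## 1 Introduction

Many time series are recorded with an error proportional to their level. Reported disease rates are an example. An AR model fitted directly to such data gives biased coefficients, and the usual correction depends on the size of the error, which is rarely known.

Zhang and Yi (2020) studied an additive and a multiplicative error model. Their main result, Theorem 5, states that corrected Yule–Walker equations give consistent estimators and asymptotically normal AR coefficients. The correction uses the true error parameters, so their application varies these parameters in a sensitivity analysis. When the error variance is unknown, one can treat the data as an AR signal plus white noise (Walker 1960; Pagano 1974; Staudenmayer and Buonaccorsi 2005). This gives root-$T$ estimators for a correctly chosen order, but it breaks down near white noise and when the order is unknown. The recent preprint arXiv:2612.13432 documents the first difficulty for AR(1) state-space models. Dedecker et al. (2014) allow nonlinear dynamics with a known error density. Gassiat et al. (2020) obtain identification and consistency with an unknown error law in translation hidden Markov models.

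In this article we remove the known-parameter assumption from the multiplicative case of Theorem 5 of Zhang and Yi (2020). For series with nonzero mean, we also remove the assumption of a known, finite order, and we obtain a risk bound of order $1/T$ that holds for every sample size and uniformly through white noise. To our knowledge no such bound was available without information on the error. Autocovariances alone do not even identify the coefficients in this setting. We then treat series with mean zero, and show by a lower bound that our two alternative conditions cannot both be dropped.

Identification through higher moments or heteroscedasticity is an established idea (Geary 1942; Lewbel 2012), and Swami (1994) used cumulants for signals in multiplicative noise. Signs were used as instruments in error-free autoregressions by So and Shin (1999). The main new step here is a global Lipschitz inequality for recovering the AR coefficients from the observed moments. It remains valid where the error variance loses identifiability.

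Section 2 sets out the models. Section 3 examines what the observed moments determine. Section 4 gives the estimators and the lower bound, and Section 5 discusses their limits. All proofs of theorems are in the Appendix.

## 2 Model Setup and Framework

### 2.1 Time Series and Measurement Error Models

Let $X_t$ be a causal stationary solution of

$$X_t=\phi_0+\sum_{j\ge1}\phi_jX_{t-j}+\epsilon_t, \tag{1}$$

where the $\epsilon_t$ are i.i.d. with mean zero and variance $\sigma_\epsilon^2>0$. Write $\phi=(\phi_j)_{j\ge1}$. The AR($p$) model is the case $\phi_j=0$ for $j>p$. We do not require $\phi_p\neq0$.

The observations, denoted $X_t^*$ by Zhang and Yi (2020), are

$$Y_t=\beta_0u_tX_t,\qquad t=1,\dots,T. \tag{2}$$

Here $\beta_0>0$, and the $u_t$ are i.i.d., independent of the innovations, with mean one and variance $\sigma_u^2\ge0$. The constant $\beta_0$ and the laws of $u_t$ and $\epsilon_t$ are unknown.

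### 2.2 Parameter Space

Put $\eta_t=\epsilon_t/\sigma_\epsilon$ and write

$$\beta_0X_t=\mu+\sum_{j\ge0}h_j\eta_{t-j},\qquad h(z)=\sum_{j\ge0}h_jz^j=\frac{\beta_0\sigma_\epsilon}{1-\sum_{j\ge1}\phi_jz^j}.$$

Thus $\sum_{j\ge1}\phi_jz^j=1-h_0/h(z)$. Let $\kappa=E\eta_t^3$, $\tau=1+\sigma_u^2$ and $\vartheta=(h,\mu,\kappa,\tau)$. For a fixed large constant $M$, let $\Theta$ be the set of $\vartheta$ with $h_0>0$ and

$$\sum_j(1+j)^2|h_j|\le M,\quad \min_{|z|\le1}|h(z)|\ge\frac1M,\quad \frac1M\le|\mu|\le M,\quad|\kappa|\le M,\quad\frac12\le\tau\le M. \tag{3}$$

Values $\tau<1$ are included only to make $\sigma_u^2=0$ an interior point. Every causal AR($p$) model with $\phi_0\ne0$ and finite $\kappa$ and $\tau$ satisfies (3) strictly once $M$ is large.

For a sequence $x$, set

$$\|x\|^2=\sum_k(1+|k|)^{-2}x_k^2.$$

For a tuple of sequences and scalars, add the squared norms. On any fixed finite set of coordinates, this norm is equivalent to the Euclidean norm.

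Call a closed set $\mathcal K\subset\Theta$ **admissible** if it has no point at which $h$ is a nonconstant polynomial and $\kappa\ne0$. Only skewed moving averages of finite positive order are thereby excluded. The following sets are admissible:

* the set $\Theta_p$ of all AR($p$) models in $\Theta$, including lower orders and white noise;
* the set of all points of $\Theta$ with $\kappa=0$, which contains the Gaussian models;
* any single point whose filter $h$ is not a polynomial, such as an ARMA model with a nontrivial AR part.

For $\Theta_p$, note that $h$ and $1/h$ are both polynomials only when $h$ is constant.

## 3 Measurement Error and Impact

### 3.1 Moments of Order Two

Let $\gamma_k=\sum_jh_jh_{j+k}$, with $h_j=0$ for $j<0$. Model (2) gives

$$EY_t=\mu,\qquad \nu:=EY_t^2=\tau(\mu^2+\gamma_0),\qquad \operatorname{Cov}(Y_t,Y_{t+k})=\gamma_k\quad(k\ne0). \tag{4}$$

Suppose that $\sigma_u^2>0$ and $\phi\ne0$. Adding a small constant to the spectrum $|h|^2$ and adjusting $\tau$ changes $\phi$ but leaves (4) unchanged. So these moments do not identify $\phi$ when the order is unrestricted.

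An upper bound $p$ on the order does not fully solve the problem. Let the true order $p_0$ satisfy $1\le p_0\le p/2$, and put $P=|h|^{-2}$. For small $t$, the trigonometric polynomial $P-tP^2$ is positive and has degree at most $p$. It therefore defines an AR($p$) model, whose spectrum is $|h|^2+t+O(t^2)$. After $\tau$ is adjusted, the moments (4) move by $O(t^2)$. The coefficient $\phi_{2p_0}$ moves by an amount of exact order $t$. Hence no Lipschitz function of the sample mean and finitely many sample autocovariances is consistent throughout a neighbourhood of such a model.

### 3.2 Moments of Order Three

For $k\ne0$, independence of the errors yields

$$b_k:=\operatorname{Cov}(Y_t^2,Y_{t+k})=\tau(2\mu\gamma_k+\kappa g_k),\qquad g_k=\sum_jh_j^2h_{j+k}. \tag{5}$$

The same factor $\tau$ appears in (4) and (5). When $k$ is negative, each term of $g_k$ contains the square of a lagged filter coefficient. We will see that $g_k$ is then negligible relative to $\gamma_k$, both at long lags and near white noise. This is what reveals $\tau$. Define

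$$m(\vartheta)=\big(\mu,\ \nu,\ (\gamma_k)_{k\ge1},\ (b_k)_{k\ne0}\big).$$

**Theorem 1.** *Let $\mathcal K$ be admissible. There is a constant $C$, depending only on $M$ and $\mathcal K$, such that for all $\vartheta\in\mathcal K$ and $\vartheta'\in\Theta$,*

$$\|\phi'-\phi\|+\|\phi\|\,\|\vartheta'-\vartheta\|\le C\,\|m(\vartheta')-m(\vartheta)\|. \tag{6}$$

Appendix A.2 contains the proof. The competing point $\vartheta'$ ranges over all of $\Theta$, which is why our estimator needs no order. The factor $\|\phi\|$ records the loss of information about $\tau$ near white noise. The coefficients themselves suffer no such loss.

## 4 Methodology of Correcting Measurement Error Effects

### 4.1 Estimation for Series with Nonzero Mean

Let $\widehat\mu$ and $\widehat\nu$ be the averages of $Y_t$ and $Y_t^2$. For $1\le|k|\le T/2$, put

$$\widehat\gamma_k=\operatorname{ave}(Y_tY_{t+k})-\widehat\mu^2,\qquad \widehat b_k=\operatorname{ave}(Y_t^2Y_{t+k})-\widehat\nu\widehat\mu,$$

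where the averages run over the $T-|k|$ available pairs. Set both to zero for $|k|>T/2$, and collect these statistics in $\widehat m$. Choose a measurable minimizer

$$\widehat\vartheta\in\arg\min_{\vartheta'\in\Theta}\|\widehat m-m(\vartheta')\|. \tag{7}$$

One exists because $\Theta$ is compact and $m$ is continuous. Let $\widehat\phi$ be the AR coefficients of $\widehat h$, and let $\widehat\sigma_u^2=\widehat\tau-1$. The only input besides the data is $M$. Our main result follows.

**Theorem 2.** *Let $\mathcal K$ be admissible, for example $\mathcal K=\Theta_p$ for any $p$. Assume conditions (R1)–(R3) of Appendix A.1, and let $\vartheta\in\mathcal K$. With $C$ depending only on $M$ and $\mathcal K$, the following hold.*

1. *For all $T\ge2$,*
$$E\|\widehat\phi-\phi\|^2\le C/T.$$
2. *For all $T\ge2$,*
$$E\|\widehat\vartheta-\vartheta\|^2\le C\min\{1,(T\|\phi\|^2)^{-1}\}.$$
*In particular, this bound holds for $E(\widehat\sigma_u^2-\sigma_u^2)^2$.*
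3. *Suppose that $\phi\ne0$ and that the inequalities in (3) are strict. Then $\sqrt T(\widehat\vartheta-\vartheta)$ has a centred Gaussian limit in the norm $\|\cdot\|$. For every fixed $p$,*
$$\sqrt T(\widehat\phi_j-\phi_j)_{j\le p}\xrightarrow{d}N(0,GQG^*),\qquad G=D(\dot m^*\dot m)^{-1}\dot m^*.$$
*Here $Q$ is the limiting covariance operator of $\sqrt T(\widehat m-m(\vartheta))$. The operators $\dot m$ and $D$ are the derivatives of $m$ and $(\phi_1,\dots,\phi_p)$ at $\vartheta$, and $*$ denotes the adjoint.*

The proof is in Appendix A.3. The rate in part 1 cannot be improved even for a Gaussian AR(1) series observed without error. Ignorance of the error parameters and of the order therefore costs at most a constant factor. By Markov's inequality, part 1 also gives confidence balls of radius $(C/\alpha T)^{1/2}$ with coverage at least $1-\alpha$ throughout $\mathcal K$.

Some deterioration in part 2 is unavoidable. At white noise, $u_t$ can be absorbed into $X_t$, so $\sigma_u^2$ is not identified. The constant $\beta_0$ is always confounded with the scale of $X_t$. If $\beta_0$ is supplied, the other parameters of an AR($p$) model are recovered from

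$$\sigma_\epsilon=h_0/\beta_0,\qquad \phi_0=\mu\Big(1-\sum_{j\le p}\phi_j\Big)\Big/\beta_0.$$

### 4.2 Estimation for Positive Errors

Formula (5) loses its leading term when $\mu=0$. If $u_t>0$, however, the sign of $X_t$ is observed exactly. Consider the AR($p$) model, where $p$ is any upper bound on the order, and define

$$\zeta_t=(\operatorname{sgn}Y_{t-1},\dots,\operatorname{sgn}Y_{t-p},Y_{t-p-1},\dots,Y_{t-2p})^{\rm T}.$$

Let $\widehat A$ be the sample covariance matrix of $\zeta_t$ with $(Y_{t-1},\dots,Y_{t-p})$, and let $\widehat a$ be the sample covariance of $\zeta_t$ with $Y_t$. Put

$$\check\phi=(\widehat A^{\rm T}\widehat A)^{-1}\widehat A^{\rm T}\widehat a,$$

with $\check\phi=0$ if the inverse does not exist. Let $\varrho=\operatorname{Cov}(\epsilon_t,\operatorname{sgn}X_t)$.

**Theorem 3.** *Consider a causal AR($p$) model with $u_t>0$, $Eu_t^2<\infty$, $E\epsilon_t^4<\infty$ and $\varrho>0$. The mean is arbitrary.*

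1. *The vector $\sqrt T(\check\phi-\phi)$ is asymptotically centred normal. This includes the case $\phi=0$.*
2. *We have $\check\phi-\phi=O_P(T^{-1/2})$ uniformly over the models that satisfy (R4) of Appendix A.1.*

Appendix A.4 gives the proof. Given the past, $\operatorname{sgn}X_t$ is nondecreasing in $\epsilon_t$. So $\varrho>0$ unless the past determines the sign almost surely. In particular, $\varrho>0$ if the innovations are unbounded in both directions.

### 4.3 A Lower Bound

Theorem 2 uses a nonzero mean, and Theorem 3 uses positive errors. Without either condition, the uniform root-$T$ rate is impossible.

**Theorem 4.** *There is $c>0$ with the following property. For every $T$ there are two models of the form (1)–(2), each having a Gaussian AR(1) series of mean zero and variance one, $|\phi_1|\le1/2$, $\beta_0\in\{1/4,1/2\}$ and $|u_t|\le4$. Every estimator $\widetilde\phi_1$ satisfies*

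$$P\big(|\widetilde\phi_1-\phi_1|\ge cT^{-1/4}\big)\ge1/4$$

*under at least one of the two models.*

This is proved in Appendix A.5.

## 5 Discussion

Under multiplicative error with a nonzero mean, the AR coefficients can be estimated at the parametric rate from the error-prone series alone. A sensitivity analysis over $\beta_0$ and $\sigma_u^2$ is therefore not logically necessary for these coefficients. It may still be useful in short series, since the constants in Theorem 2 can be large.

The results concern the multiplicative model only. Theorem 2 requires six moments of the innovations, compared with the four that enter the covariance formula of Zhang and Yi (2020). At $\phi=0$ it gives the rate but not a normal limit. We do not claim efficient asymptotic variances, or optimality of the rate in part 2.

We also give no algorithm for the nonconvex problem (7). If an order bound $p$ is available, one may minimize over the $(p+4)$-dimensional set $\Theta_p$ instead. Parts 1 and 2 then hold with the same proof.

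## References

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578.

Dedecker, J., Samson, A., and Taupin, M.-L. (2014). Estimation in autoregressive model with measurement error. *ESAIM: Probability and Statistics*, 18:277–307.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9:586–596.

*From theoretical to practical identifiability in autoregressive state-space models* (2026). arXiv:2612.13432.

Gassiat, E., Le Corff, S., and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *Journal of Machine Learning Research*, 21. arXiv:1902.01070.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A*, 47:63–76.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176.

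Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30:67–80.

Pagano, M. (1974). Estimation of models of autoregressive signal plus white noise. *Annals of Statistics*, 2:99–108.

So, B. S. and Shin, D. W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory*, 15:165–176.

Staudenmayer, J. and Buonaccorsi, J. P. (2005). Measurement error in linear autoregressive models. *Journal of the American Statistical Association*, 100:841–852.

Swami, A. (1994). Multiplicative noise models: parameter estimation using cumulants. *Signal Processing*, 36:355–373.

Walker, A. M. (1960). Some consequences of superimposed error in time series analysis. *Biometrika*, 47:33–43.

Zhang, Q. and Yi, G. Y. (2020). Sensitivity analysis of error-contaminated time series data under autoregressive models with application of COVID-19 data. arXiv:2008.05649.

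## A Appendix

### A.1 Regularity Conditions

* **(R1)** Models (1) and (2) hold, with $\vartheta\in\Theta$.
* **(R2)** $E\eta_t^6\le M$.
* **(R3)** $Eu_t^4\le M$.
* **(R4)** The quantities $\beta_0$, $1/\beta_0$, $|\phi_0|$, $1/\varrho$, $E\epsilon_t^4$ and $Eu_t^2$ are at most $M$. The innovations have a density bounded by $M$, and $|1-\sum_{j\le p}\phi_jz^j|\ge1/M$ for $|z|\le1$.

Condition (R4) is used only in Theorem 3(2).

We identify a sequence $x$ with the series $\sum_kx_kz^k$, so that $xy$ denotes convolution. Write $x\circ y$ for the coordinatewise product, $x^\vee_k=x_{-k}$ for the reversal, and $x_+$ for the part with indices $k\ge1$. In this notation,

$$\gamma=hh^\vee,\qquad g=h(h\circ h)^\vee.$$

Let $\|x\|_*=\sum_k(1+|k|)|x_k|$. For a tuple, add the norms of its components. The inequality $1+|j+k|\le(1+|j|)(1+|k|)$ gives

$$\max(\|xy\|,\|x\circ y\|)\le\|x\|_*\|y\|,\qquad \max(\|xy\|_*,\|x\circ y\|_*)\le\|x\|_*\|y\|_*. \tag{S.1}$$

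By (3), $\Theta$ is compact in $\|\cdot\|_*$. Hence $\|\cdot\|$ and $\|\cdot\|_*$ induce the same topology on $\Theta$.

We use the weighted form of Wiener's lemma: if a power series has finite norm $\|\cdot\|_*$ and no zero in the closed unit disc, its reciprocal is a power series with finite norm $\|\cdot\|_*$. Inversion in a Banach algebra is continuous. So $c=1/h$ is continuous and bounded in $\|\cdot\|_*$ on $\Theta$.

### A.2 The Proof of Theorem 1

Primes mark quantities belonging to $\vartheta'$. Put

$$\varepsilon=\|m(\vartheta')-m(\vartheta)\|,\qquad \Delta=|\tau'-\tau|+|\kappa'-\kappa|,\qquad s=\|\gamma_+\|,$$

and let $d=h'-h$ and $r=h_+$. Orders of magnitude for sequences refer to $\|\cdot\|$.

**Step 1: Preliminary identities.** Since $\gamma_0=\nu/\tau-\mu^2$,

$$\gamma'-\gamma=-\frac{\nu}{\tau\tau'}(\tau'-\tau)z^0+O(\varepsilon). \tag{S.2}$$

We also have $\gamma'-\gamma=d\,h'^\vee+h\,d^\vee$. Multiplying by $cc'^\vee$ gives

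$$cc'^\vee(\gamma'-\gamma)=cd+(c'd)^\vee.$$

The first term on the right has only nonnegative indices, and the second has only nonpositive indices. Their coefficients at zero are $d_0/h_0$ and $d_0/h_0'$.

Let $\Pi$ delete negative indices and multiply the coefficient at zero by $h_0'/(h_0+h_0')$. Then $d=h\,\Pi\{cc'^\vee(\gamma'-\gamma)\}$. By (S.1) and (S.2),

$$d=(\tau'-\tau)w+O(\varepsilon),\qquad w=-\frac{\nu}{\tau\tau'}\,h\,\Pi(cc'^\vee). \tag{S.3}$$

The sequence $w$ is continuous and bounded in $\|\cdot\|_*$ as a function of $(\vartheta,\vartheta')$.

Next, $\gamma=hh^\vee$ and $h=c^\vee\gamma$ imply

$$\gamma_+=(h^\vee r)_+,\qquad r=(c^\vee\gamma_+)_+. \tag{S.4}$$

Thus $\|r\|\asymp s$. Since $\phi=cr$ and $r=h\phi$, also $\|\phi\|\asymp s$.

Subtracting the two versions of (S.4) gives

$$r'-r=\{c'^\vee(\gamma_+'-\gamma_+)+(c'-c)^\vee\gamma_+\}_+.$$

By (S.3),

$$c'-c=-cc'd=-(\tau'-\tau)cc'w+O(\varepsilon).$$

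In the product with $\gamma_+$, apply (S.1) to the first term with $\|cc'w\|_*$ and $\|\gamma_+\|$. Apply it to the remainder with $\|\gamma_+\|_*$. This yields

$$\|r'-r\|\le C(\varepsilon+s|\tau'-\tau|),\qquad |d_0|\le C(\varepsilon+|\tau'-\tau|). \tag{S.5}$$

Finally, subtracting the two versions of (5) gives, on the indices $k\ne0$,

$$2\mu(\tau'-\tau)\gamma+(\tau'\kappa'-\tau\kappa)g'+\tau\kappa(g'-g)=O(\varepsilon). \tag{S.6}$$

**Step 2: We show that $s\Delta\le C\varepsilon$.** Suppose not. Then there is a sequence of pairs in $\mathcal K\times\Theta$ with $s\Delta>0$ and $\varepsilon=o(s\Delta)$. Since $s$ and $\Delta$ are bounded, $\varepsilon=o(s)$, $\varepsilon=o(\Delta)$ and $\varepsilon\to0$.

Pass to a subsequence along which both points converge in $\|\cdot\|_*$ and

$$(\tau'-\tau,\kappa'-\kappa)/\Delta\to(\dot\tau,\dot\kappa),\qquad|\dot\tau|+|\dot\kappa|=1.$$

The two limit points have the same $\mu$ and the same $\gamma_+$. We distinguish two cases.

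$1^\circ$. *The limiting $\gamma_+$ is nonzero.* In this case we use the same letters for the limits. By (S.3), $d/\Delta$ converges in $\|\cdot\|$ to $\dot h=\dot\tau w$, and $\|\dot h\|_*<\infty$. Therefore $(g'-g)/\Delta$ converges to

$$\dot g=\dot h\,(h'\circ h')^\vee+h\,\{\dot h\circ(h+h')\}^\vee.$$

Dividing (S.6) by $\Delta$ and taking limits gives

$$2\mu\dot\tau\gamma_k+\omega g'_k+\tau\kappa\dot g_k=0\quad(k\ne0),\qquad\omega=\dot\tau\kappa'+\tau\dot\kappa. \tag{S.7}$$

We first prove that $\dot\tau=0$. For $n\ge1$, put

$$\Gamma_n=\sum_{k\ge n}|\gamma_k|,\qquad H_n=\sum_{k\ge n}(|h_k|+|h_k'|).$$

Apply (S.4) to both limit points, which share $\gamma_+$. It gives $H_n\le C\Gamma_n$.

Suppose that $\Gamma_n>0$ for every $n$. The formulas for $g'$ and $\dot g$ give

$$\sum_{k\ge n}|g'_{-k}|\le CH_n^2,\qquad \sum_{k\ge n}|\dot g_{-k}|\le CH_n^2+CH_n\sup_{j\ge n}|\dot h_j|.$$

Both bounds are $o(\Gamma_n)$ as $n\to\infty$. Hence (S.7) implies $2|\mu\dot\tau|\Gamma_n=o(\Gamma_n)$. Since $\mu\neq0$, we get $\dot\tau=0$.

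Suppose instead that $\Gamma_n=0$ for some $n$. Then $h$ and $h'$ are polynomials of the same degree $q\ge1$, namely the largest index with $\gamma_q\ne0$. Admissibility gives $\kappa=0$. Subtracting (S.7) at $k=-q$ from (S.7) at $k=q$ gives

$$\omega h_0'h_q'(h_0'-h_q')=0.$$

All roots of $h'$ lie outside the closed unit disc, so $0<|h_q'|<h_0'$. Thus $\omega=0$, and (S.7) at $k=q$ gives $\dot\tau=0$.

In both situations it follows that $\dot h=0$, $\dot g=0$ and $\omega=\tau\dot\kappa\ne0$. By (S.7), $g'_k=0$ for every $k\ne0$. Therefore

$$(h'\circ h')^\vee=g_0'c'.$$

The left side has only nonpositive indices and the right side only nonnegative indices. So $h'$ is constant, which contradicts $\gamma_+'\ne0$.

$2^\circ$. *The limiting $\gamma_+$ is zero.* Here the letters denote the terms of the sequence. By (S.4), both limiting filters are constant, so $\|r\|_*+\|r'\|_*\to0$. Since $\varepsilon=o(s)$, we have $\|r\|\asymp\|r'\|\asymp s$. By (S.5), $\|r'-r\|=O(s\Delta)$ and $|d_0|=O(\Delta)$.

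Write

$$g=h_0^3+h_0^2r+R,\qquad R=h(r\circ r)^\vee.$$

By (S.1), $\|R\|+\|R'\|=o(s)$. Moreover,

$$R'-R=(d_0+r'-r)(r'\circ r')^\vee+h\{(r'-r)\circ(r+r')\}^\vee=o(s\Delta).$$

On negative indices $g=R$ and $g'=R'$. Restricting (S.6) to those indices gives

$$2|\mu|\,|\tau'-\tau|\,s=o(s\Delta).$$

Hence $|\tau'-\tau|=o(\Delta)$.

Now (S.5) improves to $\|r'-r\|=o(s\Delta)$ and $|d_0|=o(\Delta)$. It follows that $\|(g'-g)_+\|=o(s\Delta)$, whereas $\|g'_+\|\asymp s$. Restricting (S.6) to positive indices gives $|\tau'\kappa'-\tau\kappa|=o(\Delta)$. Therefore $|\kappa'-\kappa|=o(\Delta)$ as well. This contradicts the definition of $\Delta$.

**Step 3: Conclusion.** Step 2, (S.3) and $|\mu'-\mu|\le\varepsilon$ give $s\|\vartheta'-\vartheta\|\le C\varepsilon$.

Let $\psi=h/h_0=1+r/h_0$. By (S.5) and Step 2,

$$\|\psi'-\psi\|\le C(\|r'-r\|+s|d_0|)\le C\varepsilon.$$

Since $\phi'-\phi=(\psi'-\psi)/(\psi\psi')$, (S.1) gives $\|\phi'-\phi\|\le C\varepsilon$. Together with $\|\phi\|\asymp s$, this proves (6). ∎

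### A.3 The Proof of Theorem 2

**Step 1: Sample moments.** Let $U_t$ be a stationary square-integrable function of the independent pairs $(\eta_i,u_i)$. Suppose that replacing the pair at time $t-j$ by an independent copy changes $U_t$ by at most $\iota_j$ in $L^2$. The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes caused by such replacements. Hence

$$\operatorname{Var}\Big(\sum_{t=1}^nU_t\Big)\le\frac12\sum_i\Big(\sum_{t=1}^n\iota_{t-i}\Big)^2\le\frac n2\Big(\sum_j\iota_j\Big)^2. \tag{S.8}$$

Take $U_t$ to be $Y_t$, $Y_t^2$, $Y_tY_{t+k}$ or $Y_t^2Y_{t+k}$, with $k\ne0$. By (R2), (R3) and Hölder's inequality, we may use

$$\iota_j=C\big(|h_j|+|h_{j+k}|+1_{\{j=0\}}+1_{\{j=-k\}}\big).$$

The sum of these numbers is bounded uniformly in $k$. Every raw average used in $\widehat m$ is therefore unbiased, with variance at most $C/T$.

Let $S_T$ be the weighted norm of the errors of these averages. Summability of the weights gives $ES_T^2\le C/T$. The coordinates of $m(\vartheta)$ with $|k|>T/2$ have norm $O(1/T)$, because $\|\gamma\|_*$ and $\|g\|_*$ are bounded. Thus

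$$\|\widehat m-m(\vartheta)\|\le C(S_T+S_T^2+T^{-1}).$$

Since $\min(1,S_T^2)\le S_T$, we obtain

$$E\min\{1,\|\widehat m-m(\vartheta)\|^2\}\le C/T. \tag{S.9}$$

**Step 2: Parts 1 and 2.** By (7),

$$\|m(\widehat\vartheta)-m(\vartheta)\|\le2\|\widehat m-m(\vartheta)\|.$$

The left side is also bounded by a constant. By (S.9), its second moment is at most $C/T$. Theorem 1 and the boundedness of $\Theta$ now give parts 1 and 2.

**Step 3: A limit for the moments.** Truncating $h$ at a fixed lag makes any finite collection of the summands $U_t$ finitely dependent. The central limit theorem applies to that collection.

Apply (S.8) to the truncation error. Each of its replacement coefficients tends to zero as the truncation lag grows, and is dominated by a multiple of the summable bound in Step 1. So the normalized variance of the truncation error tends to zero. The raw averages therefore have Gaussian finite-dimensional limits.

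After scaling by $\sqrt T$, the errors at lags $|k|>J$ have expected squared norm at most $C/J$. This gives tightness in the Hilbert norm. Linearizing the products $\widehat\mu^2$ and $\widehat\nu\widehat\mu$, we conclude that

$$Z_T=\sqrt T(\widehat m-m(\vartheta))$$

converges in distribution to a centred Gaussian element.

**Step 4: Part 3.** We use a tangent-cone argument of the kind introduced by Chernoff (1954).

The map $m$ is a polynomial in scalar products, convolutions and coordinatewise products. By (S.1), its derivative $\dot m$ is bounded in $\|\cdot\|$, and for $\vartheta'\in\Theta$,

$$\|m(\vartheta')-m(\vartheta)-\dot m(\vartheta'-\vartheta)\|\le C\|\vartheta'-\vartheta\|_*\|\vartheta'-\vartheta\|. \tag{S.10}$$

If a direction $x$ has finite support, then $\vartheta+tx\in\Theta$ for small $t$, because (3) is strict. Use this point in (6) and let $t\to0$. As $\phi\ne0$, we obtain $\|x\|\le C_\vartheta\|\dot mx\|$. By density this holds for all $x$, so $\dot m^*\dot m$ has a bounded inverse.

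Put

$$x_T=\sqrt T(\widehat\vartheta-\vartheta),\qquad x_T^\circ=(\dot m^*\dot m)^{-1}\dot m^*Z_T.$$

Part 2 gives $\|x_T\|=O_P(1)$. Compactness of $\Theta$ then gives $\|\widehat\vartheta-\vartheta\|_*\to0$ in probability.

Let $\Pi_J$ delete the filter coordinates beyond lag $J$. For fixed $J$, the point $\vartheta+T^{-1/2}\Pi_Jx_T^\circ$ lies in $\Theta$ with probability tending to one. Comparing it with $\widehat\vartheta$ in (7) and using (S.10), we find

$$\|Z_T-\dot mx_T\|^2\le\|Z_T-\dot m\Pi_Jx_T^\circ\|^2+o_P(1).$$

The vector $Z_T-\dot mx_T^\circ$ is orthogonal to the range of $\dot m$. Therefore

$$\|\dot m(x_T-x_T^\circ)\|^2\le\|\dot m(\Pi_Jx_T^\circ-x_T^\circ)\|^2+o_P(1).$$

The sequence $x_T^\circ$ is tight. Letting $T\to\infty$ and then $J\to\infty$ gives $x_T-x_T^\circ=o_P(1)$, which proves the Gaussian limit for $\widehat\vartheta$.

The map $h\mapsto\phi=1-h_0/h$ has an expansion of the form (S.10), by (S.1) and the identity $c'-c=-cc'd$. The limit for $\widehat\phi$ follows. ∎

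### A.4 The Proof of Theorem 3

**Step 1: The instruments have full rank.** Let $A$ be the population version of $\widehat A$. Let $\psi_j$ be the coefficients of $(1-\sum_j\phi_jz^j)^{-1}$, and put $e_i=\operatorname{Cov}(\epsilon_{t-i},\operatorname{sgn}X_t)$. Then $e_0=\varrho$.

Since $\operatorname{sgn}Y_t=\operatorname{sgn}X_t$, the entries of $A$, for $1\le j\le p$, are

$$A_{kj}=\begin{cases}\beta_0\sum_{i\ge0}\psi_{i+k-j}\,e_i,&1\le k\le p,\\ \beta_0^2\operatorname{Cov}(X_{t-k},X_{t-j}),&p<k\le2p.\end{cases} \tag{S.11}$$

Suppose that $Av=0$, and write

$$V=\sum_{j\le p}v_j(X_{t-j}-EX_t)=\sum_{j\ge1}z_j\epsilon_{t-j}.$$

The numbers $\operatorname{Cov}(V,X_{t-k})$ satisfy the AR recursion for $k>p$. They vanish for $p<k\le2p$, and hence for all $k>p$. Each $\epsilon_{t-k}$ is an affine function of $X_{t-k},\dots,X_{t-k-p}$, so $z_k=0$ for $k>p$.

If $k\le p$ were the largest index with $z_k\ne0$, row $k$ of (S.11) would give $(Av)_k=\beta_0z_ke_0\ne0$. Thus $z=0$, and so $v=0$.

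**Step 2: Asymptotic normality.** Let $W_t=Y_t-\sum_j\phi_jY_{t-j}$. Then

$$W_t-EW_t=\beta_0\Big\{\epsilon_t+(u_t-1)X_t-\sum_{j=1}^p\phi_j(u_{t-j}-1)X_{t-j}\Big\}.$$

The vector $\zeta_t$ involves none of $\epsilon_t,u_t,\dots,u_{t-p}$. Let $\mathcal F_t$ be the filtration of the innovations and errors. It follows that

$$\xi_t=(\zeta_t-E\zeta_t)(W_t-EW_t)$$

satisfies $E(\xi_t\mid\mathcal F_{t-p-1})=0$.

This sequence is adapted, stationary, ergodic and square integrable. Such a sequence, with vanishing conditional mean at a fixed lag, obeys the central limit theorem (Gordin 1969).

The sample mean of $W_t$ has error $O_P(T^{-1/2})$, and that of $\zeta_t$ has error $o_P(1)$. Therefore

$$\widehat a-\widehat A\phi=\operatorname{ave}(\xi_t)+o_P(T^{-1/2}).$$

The ergodic theorem gives $\widehat A\to A$. Step 1 now proves part 1.

**Step 3: Uniformity.** Under (R4), the $\psi_j$ decay at a uniform geometric rate, and $\sigma_\epsilon$ is bounded above and away from zero. The $e_i$ are uniformly bounded, and $e_0\ge1/M$.

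The matrix (S.11) is continuous on the resulting compact set of $(\phi,\beta_0,\sigma_\epsilon,e)$, where $e$ carries the product topology. Step 1 uses only (S.11) and $e_0\ne0$, so it applies at every point of this set. The least singular value of $A$ is therefore bounded away from zero.

For $j\ge1$, resampling $\epsilon_{t-j}$ changes $\operatorname{sgn}X_t$ with probability at most $C|\psi_j|$. This follows by conditioning on everything except $\epsilon_t$ and using its bounded density. The change thus has $L^4$ norm at most $C|\psi_j|^{1/4}$, which is summable.

By Hölder's inequality and (S.8), $\widehat A-A$ and $\widehat a-A\phi$ are $O_P(T^{-1/2})$ uniformly. This proves part 2. ∎

### A.5 The Proof of Theorem 4

Let $X_t$ be a Gaussian AR(1) series with mean zero, variance one and coefficient $a$. Let $B_t\in\{-1,1\}$ be i.i.d. with mean $\beta$, independent of the series. Set $u_t=B_t/\beta$ and $\beta_0=\beta$, so that $Y_t=B_tX_t$.

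For small $\delta>0$, we compare

$$(a,\beta)=(\delta,1/2)\qquad\text{and}\qquad(a,\beta)=(4\delta,1/4).$$

The product $a\beta^2$ is the same in both models.

Put $\pi_t=E(B_t\mid Y_1,\dots,Y_t)$ and $z_t=aY_tY_{t-1}/(1-a^2)$. Averaging over $B_{t-1}$ and $B_t$ shows that the conditional density of $Y_t$ given the past is

$$p_t=\frac{\exp\{-(Y_t^2+a^2Y_{t-1}^2)/(2(1-a^2))\}}{\sqrt{2\pi(1-a^2)}}\,(\cosh z_t)\,(1+\beta\pi_{t-1}\tanh z_t).$$

Bayes' formula gives

$$\pi_1=\beta,\qquad\pi_t=\frac{\beta+\pi_{t-1}\tanh z_t}{1+\beta\pi_{t-1}\tanh z_t}.$$

Since $\beta\le1/2$, it follows that $|\pi_t-\beta|\le2|z_t|$.

Let $\varphi$ be the standard normal density, and let $L_t=1+|Y_t|+|Y_{t-1}|+|Y_{t-2}|$, omitting terms with index below one. Use

$$0\le\log\cosh z\le\min(|z|,z^2/2),\qquad|\tanh z-z|\le z^2.$$

These inequalities give

$$\Big|\log\frac{p_t}{\varphi(Y_t)}-a\beta^2Y_tY_{t-1}\Big|\le C\delta^2L_t^4,\qquad \Big|\log\frac{p_t}{\varphi(Y_t)}\Big|\le C\delta L_t^2.$$

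Let $\ell_t$ be the logarithm of the ratio of the first model's conditional density to the second's. The terms $a\beta^2Y_tY_{t-1}$ cancel, so

$$|\ell_t|\le C\min(\delta^2L_t^4,\ \delta L_t^2).$$

Under the first model, $Ee^{-\ell_t}=1$ and each $|Y_t|$ is half-normal. For small $\delta$, therefore,

$$E\ell_t=E(e^{-\ell_t}-1+\ell_t)\le\tfrac12E\big(\ell_t^2e^{|\ell_t|}\big)\le C\delta^4.$$

The first observation is standard normal in both models. The Kullback–Leibler divergence between the two samples is thus at most $CT\delta^4$.

Take $\delta=c_0T^{-1/4}$ with $c_0$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The two coefficients differ by $3\delta$. Hence any estimator errs by at least $3\delta/2$ with probability at least $1/4$ under one of the two models. ∎
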